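# COTYPE 2 CONSTANTS AND THE PASSAGE FROM THE CENTRAL LIMIT THEOREM TO THE LOG LOG LAW

Claude

*Autonomous unpublished manuscript*

Let $B$ be a separable Banach space and $\kappa(N)$ the square of its cotype 2 constant for $N$ vectors. We show that the central limit theorem implies the log log law in probability, for all i.i.d. sequences in $B$, iff $\kappa(N)=O(\log\log N)$. It implies the almost sure bounded log log law, for all independent symmetric sequences with identically distributed norms, iff $\sum\kappa(N)/(N\log N(\log\log N)^2)<\infty$. For the almost sure law and i.i.d. sequences, the first condition is necessary and the second is sufficient. Neither can be improved. In fact there are two Orlicz spaces which satisfy the same cotype inequalities, while the implication holds in only one of them.

*Key words and phrases.* Log log law, central limit theorem, cotype, Orlicz space, Donsker class.

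## 1. Introduction and preliminaries

Let $B\neq\{0\}$ be a real separable Banach space and $X$ a random variable in $B$. Let $X_1,X_2,\dots$ be independent copies of $X$ and $S_n:=S_n(X):=X_1+\dots+X_n$. Put $LLt:=\log\log\max(t,e^e)$ and

$$b_n:=(2nLLn)^{1/2},\qquad \sigma(X):=\sup\{(Ef(X)^2)^{1/2}: f\in B^*,\ \|f\|\le1\}.$$

We say $X$ satisfies the *central limit theorem* (CLT) iff $S_n/n^{1/2}$ converges in law. It satisfies the *bounded log log law* iff $\sup_n\|S_n\|/b_n<\infty$ a.s., and the *Strassen log log law* iff $\{S_n/b_n\}$ is a.s. relatively compact. We say it satisfies the *log log law in probability* iff

$$M_n(X):=(2LLn)^{-1/2}\max_{k\le n}\|S_k\|/k^{1/2}\to\sigma(X)\quad\text{in probability.}$$

For bounded, centered real $X$, this last law follows from the theorem of Darling and Erdős (1956).

Pisier (1975) derived the Strassen law from the CLT and $E\|X\|^2<\infty$. Kuelbs and Dudley (1980) obtained the corresponding result for empirical measures on suitably measurable Donsker classes of sets. There the summands are bounded, so the CLT alone suffices. In general it does not: Jain (1976) gave a counterexample in $C[0,1]$, and Pisier and Zinn (1978) gave others in $l^p$, $p>2$. Heinkel (1979) and Goodman, Kuelbs and Zinn (1981) identified the missing condition; see also [12], Theorem 10.12.

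**1.1. THEOREM** (Heinkel; Goodman, Kuelbs and Zinn). *If $X$ satisfies the CLT, then the bounded and Strassen log log laws are each equivalent to $E(\|X\|^2/LL\|X\|)<\infty$.*

Call $B$ a *log log space* iff every $X$ in $B$ satisfying the CLT also satisfies the Strassen law. Ledoux and Talagrand (1988) characterized the log log law for an individual variable, but this does not identify the log log spaces. That problem is discussed in [12], Section 10.2. Cotype 2 is sufficient, since the CLT then forces $E\|X\|^2<\infty$ (Jain, 1977). Cotype $2+\varepsilon$ for every $\varepsilon>0$ is necessary. We know of no sharper earlier conditions.

Let $\varepsilon_i$ be independent random signs and $g_i$ independent standard normal variables. For a random vector $Y$ write $[Y]:=(E\|Y\|^2)^{1/2}$. Let $\kappa(N)$ be the least constant such that

$$\sum_{i\le N}\|x_i\|^2\le\kappa(N)\Big[\sum_{i\le N}\varepsilon_ix_i\Big]^2\qquad\text{for all }x_1,\dots,x_N\in B.$$

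Then $\kappa$ is nondecreasing and $1\le\kappa(N)\le N$. The space has cotype 2 iff $\kappa$ is bounded. The two conditions of this paper are

$$\kappa(N)=O(LLN),\tag{1.2}$$

$$\sum_{N\ge3}\frac{\kappa(N)}{N\log N\,(LLN)^2}<\infty.\tag{1.3}$$

For $r\ge1$ let $l_r:=2^{2^r}$ and $N_r:=2^{l_r}$. Thus $N_{r+1}=N_r^{l_r}$ and $LLN_r\asymp2^r$, where $\asymp$ means equality up to bounded factors. By monotonicity, (1.2) says that the numbers $2^{-r}\kappa(N_r)$ are bounded, and (1.3) says that they are summable.

We need some standard facts. Let $Y_1,\dots,Y_n$ be independent and symmetric, with sum $S$.

(i) Both $\Pr(\max_k\|Y_1+\dots+Y_k\|>t)$ and $\Pr(\max_k\|Y_k\|>t)$ are at most $2\Pr(\|S\|>t)$ (Lévy; [12], Proposition 2.3).

(ii) Multiplying each $Y_i$ by an even function of $Y_i$ with values in $[-1,1]$ does not increase $[S]$ (the contraction principle; [12], Theorem 4.4, applied conditionally).

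(iii) If $\|Y_i\|\le t$ for all $i$ and $\Pr(\|S\|>t)\le1/216$, then $E\|S\|^3\le108t^3$ (Hoffmann-Jørgensen; [12], Proposition 6.8).

We also use the following two facts.

(iv) Let $\{U_k'\}$ be an independent copy of a sequence of random vectors $\{U_k\}$, with $\Pr(\|U_k\|>s)\le\frac12$ for all $k$. Then
$$\Pr(\sup\nolimits_k\|U_k\|>t+s)\le2\Pr(\sup\nolimits_k\|U_k-U_k'\|>t).$$
To see this, condition on the first $k$ with $\|U_k\|>t+s$.

(v) Let $\Lambda(X):=\sup_nE\|S_n(X)\|/n^{1/2}$. Then $X$ satisfies the CLT iff there are finitely valued, centered $Y$ with $\Lambda(X-Y)$ arbitrarily small (Pisier, 1975; [12], Section 10.1).

The letter $C$ denotes finite constants, which may depend on the space and change from line to line. For a scalar sequence $c$, $|c|_p$ is its $l^p$ norm.

## 2. Statements of results

Each of the conditions (1.2) and (1.3) is equivalent to one form of the implication from the CLT to the log log law.

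**2.1. THEOREM.** *For any separable Banach space $B$ the following are equivalent:*

(a) *condition* (1.2) *holds;*

(b) *every $X$ satisfying the CLT satisfies the log log law in probability;*

(c) *for every $X$ satisfying the CLT, $M_n(X)$ is bounded in probability.*

*In particular, every log log space satisfies* (1.2).

**2.2. THEOREM.** *For any separable Banach space $B$ the following are equivalent:*

(a) *condition* (1.3) *holds;*

(b) *whenever $X_1,X_2,\dots$ are independent and symmetric, the norms $\|X_i\|$ have a common law, and $(X_1+\dots+X_n)/n^{1/2}$ converges in law, we have $\sup_n\|X_1+\dots+X_n\|/b_n<\infty$ a.s.*

*If these hold, then $B$ is a log log space.*

So the log log spaces lie between (1.3) and (1.2). We do not give a single condition which characterizes them. The next theorem shows that no cotype inequality can do so. For a finite sequence $a$ of nonnegative numbers let

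$$\rho_B(a):=\inf\Big\{\Big[\sum\varepsilon_ix_i\Big]: x_i\in B,\ \|x_i\|=a_i\Big\}.$$

By a cotype inequality we mean any lower bound for $\rho_B$, up to a constant factor.

Call $\varphi:[0,\infty)\to[1,\infty)$ *admissible* iff it is continuous and nondecreasing, equals 1 on $[0,1]$, and satisfies $\varphi(t^2)\le C\varphi(t)$. Put

$$\Phi(t):=t^2\varphi(t),\qquad\Psi(t):=t^2/\varphi(1/t),\qquad\Psi(0):=0.$$

Let $L_\Phi$ be the Orlicz function space on $[0,1]$ and $l_\Psi$ the Orlicz sequence space.

**2.3. THEOREM.** *Let $\varphi$ be admissible.*

(a) *For both $B=L_\Phi$ and $B=l_\Psi$ we have $\rho_B(a)\asymp\|a\|_{l_\Psi}$ and $\kappa(N)\asymp\varphi(N)$.*

(b) *$L_\Phi$ is a log log space iff* (1.2) *holds.*

(c) *$l_\Psi$ is a log log space iff* (1.3) *holds.*

Sections 3 to 5 contain the proofs. We first draw some consequences.

**2.4. COROLLARY.** *Let $\varphi(t)=(LLt)^\beta$ with $\beta>0$. Then $L_\Phi$ is a log log space iff $\beta\le1$, and $l_\Psi$ is one iff $\beta<1$. Hence cotype 2 is not necessary, cotype $2+\varepsilon$ for all $\varepsilon>0$ is not sufficient, and no family of cotype inequalities characterizes the log log spaces.*

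PROOF. Apply 2.3. By 2.3(a), all these spaces have cotype $2+\varepsilon$ and none has cotype 2. For the last assertion take $\beta=1$. □

For i.i.d. sums, $\kappa$ does determine the worst power of $LLn$ in the almost sure growth. Let

$$e(X):=\limsup_{n\to\infty}\frac{\log(\|S_n\|^2/n)}{\log LLn},$$

which is a.s. constant by the Hewitt–Savage law.

**2.5. COROLLARY.** *In every separable Banach space $B\ne\{0\}$,*

$$\sup\{e(X):X\text{ satisfies the CLT}\}=\max\Big(1,\ \limsup_{N\to\infty}\frac{\log\kappa(N)}{\log LLN}\Big).$$

PROOF. Let $\gamma$ be the right side. If $\alpha>\gamma$, Proposition 3.4 gives $e(X)\le\alpha$ for all $X$ satisfying the CLT. If $1\le\alpha<\gamma$, Proposition 4.4 gives such an $X$ with $e(X)\ge\alpha$. Finally, $e(\varepsilon_1x)=1$ for $x\ne0$. □

The sufficient condition also applies to empirical measures on unbounded classes. Let $\mathcal F$ be a countable $P$-Donsker class of functions with $\sup_f|\int f\,dP|<\infty$ and finite envelope $F:=\sup_f|f|$. Let $\kappa_{\mathcal F}(N)$ be the least $K$ such that, for all $m\le N$ and all points $t_1,\dots,t_m$,

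$$\sum_{i\le m}F(t_i)^2\le K\,E\sup_{f\in\mathcal F}\Big|\sum_{i\le m}\varepsilon_if(t_i)\Big|^2.$$

**2.6. COROLLARY.** *If $\kappa_{\mathcal F}$ satisfies* (1.3), *then the Strassen log log law for empirical measures holds uniformly on $\mathcal F$.*

PROOF. Let $t_i$ be i.i.d. with law $P$. By symmetrization, $n^{-1/2}\sum_{i\le n}\varepsilon_i\delta_{t_i}$ is bounded in probability for the supremum norm on $\mathcal F$. Lemma 3.2 remains valid for this norm, a countable supremum, and its proof uses only $\kappa_{\mathcal F}$. The first step in the proof of 3.4 then gives $\int F^2/LLF\,dP<\infty$. A Donsker class with such an envelope satisfies the Strassen law (Dudley and Philipp, 1983). □

## 3. Proof that slow growth of $\kappa$ is sufficient

We bound the truncated second moment of $\|X\|$ by $\kappa$, and then bound the maximal sums in terms of that moment.

In the two lemmas below, $X_1,X_2,\dots$ are independent and symmetric, each $\|X_i\|$ has the law of $\xi$, and $S_n:=X_1+\dots+X_n$ satisfies

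$$\Pr(\|S_n\|>n^{1/2})\le1/500\qquad\text{for all }n.\tag{3.1}$$

If $S_n/n^{1/2}$ is bounded in probability, then (3.1) holds after multiplication by a constant. The first lemma uses Hoffmann-Jørgensen's inequality much as in [10], Lemma 3.4.

**3.2. LEMMA.** *We have $\Pr(\xi>t)\le t^{-2}$ for $t>0$. For $\tau\le n^{1/2}$, the sum $S_n^\tau:=\sum_{i\le n}X_i1_{\{\|X_i\|\le\tau\}}$ satisfies*

$$E\|S_n^\tau\|^3\le108n^{3/2},\qquad E\|S_n^\tau\|^2\le23n.$$

*Moreover, $E\min(\xi^2,n)\le24\kappa(n)$.*

PROOF. Let $p:=\Pr(\xi>n^{1/2})$. By (i), $1-(1-p)^n\le1/250$, so $np\le\frac12$. Taking $n=\lfloor t^2\rfloor$ gives the tail bound for $t\ge1$. For $t<1$ it is trivial.

By symmetry $2S_n^\tau-S_n$ has the law of $S_n$. Hence $\Pr(\|S_n^\tau\|>n^{1/2})\le1/250$, and (iii) gives the third moment bound. The second moment bound follows.

Now take $\tau=n^{1/2}$ and apply the definition of $\kappa(n)$ to the truncated summands. Since they are symmetric,

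$$nE\xi^21_{\{\xi\le\tau\}}\le\kappa(n)E\|S_n^\tau\|^2\le23n\kappa(n).$$

Together with $np\le1$, this proves the last assertion. □

The next lemma is of Fuk–Nagaev type; compare Einmahl and Li (2008).

**3.3. LEMMA.** *For $\lambda\ge1$,*

$$\Pr\Big(\max_{k\le n}\|S_k\|>18\lambda n^{1/2}\Big)\le2e^{-\lambda^2}+46\beta,\qquad\beta:=nE\min\big(1,(\xi/\lambda n^{1/2})^3\big).$$

PROOF. Let $\tau:=n^{1/2}/\lambda$ and $Z:=\|S_n^\tau\|$. Talagrand's inequality, in the form of Klein and Rio (2005, Theorem 1.1(c)), states that

$$\Pr(Z\ge EZ+x)\le\exp\big(-x^2/(2v+3\tau x)\big),\qquad v:=\sup_{\|f\|\le1}Ef(S_n^\tau)^2+2\tau EZ.$$

By 3.2, $EZ\le5n^{1/2}$ and $v\le33n$. The choice $x=10\lambda n^{1/2}$ gives $\Pr(Z>15\lambda n^{1/2})\le e^{-\lambda^2}$.

Let $\eta_i:=\|X_i\|/(\lambda n^{1/2})$ if $\tau<\|X_i\|\le\lambda n^{1/2}$, and $\eta_i:=0$ otherwise. The tail bound gives $E\xi1_{\{\xi>\tau\}}\le2/\tau$, so $nE\eta_1\le2$. By the Schwarz inequality,

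$$(nE\eta_1^2)^2\le(nE\eta_1)(nE\eta_1^3)\le2\beta.$$

Since $0\le\eta_1\le1$, it follows that

$$E\Big(\sum_{i\le n}(\eta_i-E\eta_i)\Big)^4\le3(nE\eta_1^2)^2+16nE\eta_1^4\le22\beta.$$

Thus $\Pr(\sum\eta_i>3)\le22\beta$. The probability that $\|X_i\|>\lambda n^{1/2}$ for some $i\le n$ is at most $\beta$. Add the three estimates and apply (i). □

We will sum this bound over $n=2^j$. Let $\lambda_j\ge1$ be nondecreasing, put $d_j:=\lambda_j2^{j/2}$, and let $m=m(t)$ be the first $j\ge0$ with $d_j\ge t$. For $j\ge m$ we have $t/d_j\le2^{-(j-m)/2}$. Therefore

$$\sum_{j\ge0}2^j\min\big(1,(t/d_j)^3\big)\le5\cdot2^m.\tag{$*$}$$

If $\lambda_j\equiv\lambda$, the sum is at most $10t^2/\lambda^2$. For $m\ge1$ this follows from $(*)$. For $m=0$ the sum is at most $4(t/\lambda)^3$, with $t\le\lambda$.

**3.4. PROPOSITION.** *Let $\alpha\ge1$ and $\sum_r2^{-\alpha r}\kappa(N_r)<\infty$. Suppose the $X_i$ are independent and symmetric, their norms have the law of $\xi$, and $S_n/n^{1/2}$ is bounded in probability. Then*

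$$E\frac{\xi^2}{(LL\xi)^\alpha}<\infty\qquad\text{and}\qquad\sup_n\frac{\|S_n\|^2}{n(LLn)^\alpha}<\infty\quad\text{a.s.}$$

*The same conclusions hold for i.i.d. copies of any $X$ satisfying the CLT, with $\xi=\|X\|$.*

PROOF. We may assume (3.1). Splitting according to the events $N_r<\xi^2\le N_{r+1}$ and using 3.2,

$$E\frac{\xi^2}{(LL\xi)^\alpha}\le N_1+C\sum_r2^{-\alpha r}\kappa(N_{r+1})<\infty.$$

Take $\lambda_j^2:=2(LL2^j)^\alpha$. Then $\sum\exp(-\lambda_j^2)<\infty$, and in $(*)$ we have $2^{m(t)}\le C(1+t^2/(LLt)^\alpha)$. So the bounds of 3.3 for $n=2^j$, $\lambda=\lambda_j$ are summable. The Borel–Cantelli lemma gives the second conclusion.

For a general $X$ satisfying the CLT, apply this to $X-X'$, where $X'$ is an independent copy. Both conclusions pass to $X$ by (iv). □

With $\alpha=1$ this proves (a) $\Rightarrow$ (b) in Theorem 2.2. Together with 1.1, it also shows that (1.3) makes $B$ a log log space.

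PROOF OF (a) $\Rightarrow$ (b) IN THEOREM 2.1. Let $X$ satisfy the CLT and let $0<\varepsilon<\frac12$. By (v), $X=Y+Z$ with $Y$ finitely valued and centered, and $\Lambda(Z)\le\varepsilon/1000$. Let $Z'$ be an independent copy of $Z$ and put $W:=(Z-Z')/\varepsilon$. Then the sums $S_n(W)$ satisfy (3.1).

Set $\lambda^2:=LLn/\varepsilon$ and add the bounds of 3.3 over all sample sizes $2^j<2n$. The corresponding part of the sum in $(*)$ is at most $\min(10t^2/\lambda^2,4n)$. Hence

$$\Pr\Big(\max_{k\le n}\|S_k(W)\|/k^{1/2}>26\lambda\Big)\le2(\log_2n+2)e^{-\lambda^2}+460\lambda^{-2}E\min(\|W\|^2,n\lambda^2).$$

By 3.2 and (1.2), the right side is at most $C\varepsilon+o(1)$ as $n\to\infty$, with $C$ independent of $\varepsilon$. By (iv),

$$\limsup_n\Pr\big(M_n(Z)>26\varepsilon^{1/2}\big)\le2C\varepsilon.$$

The real CLT gives $\sigma(Z)\le(\pi/2)^{1/2}\Lambda(Z)$, so $|\sigma(X)-\sigma(Y)|\le\varepsilon$.

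Also $M_n(Y)\to\sigma(Y)$ in probability. The upper bound here follows from the finite-dimensional log log law, and the lower bound from the Darling–Erdős theorem for $f(Y)$, $f\in B^*$. Since $|M_n(X)-M_n(Y)|\le M_n(Z)$, letting $\varepsilon\downarrow0$ finishes the proof. □

## 4. Proof that slow growth of $\kappa$ is necessary

We first outline the construction. If $\kappa(N)\ge K$, there is a random unit vector whose normalized sums eventually have size about $K^{-1/2}$. Shorter normalized sums may be large, since we make no assumption on the type of $B$. We remove this difficulty by passing to the length at which they are nearly largest.

Next we multiply the vector by a scalar with about $K$ widely separated values, each contributing 1 to the second moment. At any sample size, the small values together benefit from the factor $K^{-1/2}$, the large values rarely occur, and at most one value lies in between. So $\Lambda$ stays bounded while the second moment is about $K$.

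Sampling vectors with probabilities proportional to their squared norms is a familiar device in the theory of type and cotype; see [6] and [8]. Rare values of very different sizes also underlie the examples in [7] and [15].

For a constant $A$, call a random vector $u$ *$(N,K)$-flat* iff it is symmetric and finitely valued, $\|u\|=1$, and independent copies $u_i$ satisfy

$$[u_1+\dots+u_m]\le Am^{1/2}\qquad\text{for all }m,\tag{F1}$$

$$\Big[\sum c_iu_i\Big]\le AK^{-1/2}(|c|_2+N|c|_\infty)\qquad\text{for all finite real sequences }c.\tag{F2}$$

**4.1. LEMMA.** *There is an $A=A(B)$ such that for every $N\ge2$, $B$ contains an $(N,K)$-flat vector with $K=\min(\kappa(N),\log_2N)$.*

PROOF. We first find $x_1,\dots,x_N$ with

$$\sum\|x_i\|^2=1,\qquad\Big[\sum g_ix_i\Big]^2\le\Gamma:=C/K.$$

By Maurey and Pisier (1976), one of two cases occurs. Either $[\sum g_ix_i]\le C[\sum\varepsilon_ix_i]$ for all finite sequences in $B$, or $B$ contains the spaces $l^\infty_N$ uniformly (see also [12], Section 9.2). In the first case use the definition of $\kappa(N)$. In the second use the basis of $l_N^\infty$, which after normalization gives the bound $C(\log N)/N$.

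Discard those $x_i$ with $\|x_i\|^2<1/(2N)$ and renormalize. Then $p_i:=\|x_i\|^2\ge1/(2N)$, $\sum p_i=1$, and $[\sum g_ix_i]^2\le2\Gamma$. Let $w:=\pm x_I/\|x_I\|$, where $\Pr(I=i)=p_i$ and the sign is symmetric and independent of $I$.

Given $c$ and independent copies $(w_j,I_j)$, put $Q_i:=p_i^{-1}\sum_jc_j^21_{\{I_j=i\}}$. Then $EQ_i=|c|_2^2$ and $\operatorname{Var}Q_i\le2N|c|_\infty^2|c|_2^2$. Hence

$$E\max_iQ_i\le|c|_2^2+\Big(\sum_i\operatorname{Var}Q_i\Big)^{1/2}\le(|c|_2+N|c|_\infty)^2.$$

By Jensen's inequality we may replace the signs by normal variables at the cost of a factor $(\pi/2)^{1/2}$. Conditioning on the $I_j$ and using (ii), we get

$$\Big[\sum c_jw_j\Big]^2\le\frac\pi2\Big[\sum_iQ_i^{1/2}g_ix_i\Big]^2\le\pi\Gamma(|c|_2+N|c|_\infty)^2.$$

So $w$ satisfies (F2). In particular $D:=\sup_m[S_m(w)]^2/m$ is finite. If $D\le32$, take $u:=w$.

Otherwise choose $m$ such that $V:=S_m(w)$ has $s^2:=[V]^2\ge Dm/2\ge16m$. Deleting one summand changes $\|V\|$ by at most 1, so the Efron–Stein inequality gives $\operatorname{Var}\|V\|\le m\le s^2/16$. Thus $E\|V\|\ge0.96s$, and Chebyshev's inequality gives $q:=\Pr(\|V\|\ge s/2)\ge\frac12$.

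Let $u$ have the law of $V/\|V\|$ given $\|V\|\ge s/2$. Then $1_{\{\|V\|\ge s/2\}}V/\|V\|$ has the law of $\delta u$, where $\delta$ is an independent Bernoulli variable of mean $q$. Jensen's inequality and (ii) give, for independent copies,

$$\Big[\sum c_iu_i\Big]\le\frac1q\Big[\sum c_i\delta_iu_i\Big]\le\frac4s\Big[\sum c_iV_i\Big].$$

For $k$ coefficients equal to 1, the right side is at most $(4/s)(Dmk)^{1/2}\le6k^{1/2}$. This is (F1). For general $c$ it is at most

$$(4/s)(\pi\Gamma)^{1/2}\big(m^{1/2}|c|_2+N|c|_\infty\big).$$

Since $s\ge4m^{1/2}$, this gives (F2). □

Let $N\ge2$, $J\ge1$ and $T\ge1$ be integers. A *ladder* with these parameters is a real variable $\zeta$ which takes each of the values $v=TN^j$, $1\le j\le J$, with probability $v^{-2}$, and is otherwise 0. Thus $E\zeta^2=J$.

**4.2. LEMMA.** *Let $\zeta$ be such a ladder and $u$ an independent random unit vector. Put $R_n:=E\|S_n(\zeta u)\|/n^{1/2}$.*

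(a) *If $n\le T^2$, then $R_n\le2/N$.*

(b) *If $u$ is $(N,J)$-flat, then $R_n\le3A+2$ for all $n$.*

(c) *If $u$ is $(N',K')$-flat and $n^{1/2}\ge N'TN^J$, then $R_n\le2A(J/K')^{1/2}$.*

PROOF. Part (a) follows from $E\zeta\le2/(TN)$.

For (c), apply (F2) conditionally on $c_i=\zeta_i$, $i\le n$. Here $E|c|_2\le(nJ)^{1/2}$ and $N'|c|_\infty\le n^{1/2}$.

For (b), divide the summands into three groups. Those with $\zeta_i\le n^{1/2}/N$ contribute at most $2An^{1/2}$ to the expected norm, by the argument for (c). The interval $(n^{1/2}/N,n^{1/2}]$ contains at most one value $v$ of $\zeta$. It occurs $n/v^2$ times on average, so by (F1) it contributes at most $An^{1/2}$. The values $v>n^{1/2}$ contribute at most $n\sum v^{-1}\le2n^{1/2}$. □

Now let $J_r:=\lfloor\min(\kappa(N_r),l_r)\rfloor$, a nondecreasing sequence. Let $\zeta^{(r)}$, $r\ge1$, be independent ladders with parameters $N=N_r$, $J=J_r$ and $T=N_{r+1}$. Then

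$$\zeta^{(r)}\le N_{r+1}^2,\qquad\sum_r\Pr(\zeta^{(r)}\ne0)\le\tfrac12.$$

Let $0\le\theta_r\le1$, and let $u^{(r)}$ be random unit vectors, independent of each other and of the ladders. The sum $X:=\sum_r\theta_r\zeta^{(r)}u^{(r)}$ has finitely many nonzero terms a.s. Consider the disjoint events on which exactly one ladder is nonzero. They show that for measurable $G\ge0$ with $G(0)=0$,

$$EG(\|X\|)\ge\tfrac12\sum_rEG(\theta_r\zeta^{(r)}).\tag{4.3}$$

The same bound holds with $\sum_r\theta_r\zeta^{(r)}$ in place of $\|X\|$.

**4.4. PROPOSITION.** *Let $\alpha\ge1$ and suppose $\kappa(N)/(LLN)^\alpha$ is unbounded. Then there is a symmetric $X$ satisfying the CLT such that*

$$(LLn)^{-\alpha}\max_{k\le n}\|S_k\|^2/k\to\infty$$

*in probability along a subsequence. In particular $\sup_n\|S_n\|^2/(n(LLn)^\alpha)=\infty$ a.s.*

PROOF. Since $2^{-\alpha r}l_r\to\infty$, the numbers $2^{-\alpha r}J_r$ are unbounded. Choose $\theta_r\in[0,1]$ with $\sum\theta_r<\infty$ and $\theta_r^22^{-\alpha r}J_r$ still unbounded. By 4.1 we can take $u^{(r)}$ to be $(N_r,J_r)$-flat. By 4.2(b),

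$$\Lambda\Big(\sum_{r>H}\theta_r\zeta^{(r)}u^{(r)}\Big)\le(3A+2)\sum_{r>H}\theta_r\to0.$$

So $X$ satisfies the CLT, by (v).

Let $n:=N_{r+1}^4$, so that $LLn\asymp2^r$. By (4.3), $E\min(\|X\|^2,n)\ge\theta_r^2J_r/2$. Fix $M\ge1$ and put $h:=M(LLn)^\alpha$. Then

$$\sum_{i\le n}\Pr(\|X_i\|^2>hi)\ge h^{-1}E\min(\|X\|^2,n)-1.$$

This tends to infinity along a sequence of $r$ which does not depend on $M$. By independence, with probability tending to 1 along that sequence, some $i\le n$ has $\|X_i\|^2>hi$. Since $X_i=S_i-S_{i-1}$, we then have $\max_{k\le n}\|S_k\|^2/k>h/4$. □

Taking $\alpha=1$ proves (c) $\Rightarrow$ (a) in Theorem 2.1 and its last assertion. Since (b) $\Rightarrow$ (c) is clear, Theorem 2.1 is proved.

When only (1.3) fails, we need coefficients $\theta_r$ which are not summable. This is possible if the effect of each ladder fades at later times.

**4.5. PROPOSITION.** *Suppose* (1.3) *fails.*

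(a) *There are independent symmetric $X_i$, with identically distributed norms, such that $E\|S_n\|/n^{1/2}\to0$ but $\sup_n\|S_n\|/b_n=\infty$ a.s.*

(b) *Suppose also that, for a fixed $A$ and every $D$, some vector is $(N,\kappa(N))$-flat for all $2\le N\le D$ at once. Then $B$ is not a log log space.*

PROOF. We have $\sum2^{-r}J_r=\infty$, so $J_r\to\infty$. Let $r_1:=1$, and let $r_{k+1}$ be the least $r$ with $J_r\ge2J_{r_k}$. Write

$$N(k):=N_{r_k},\quad J(k):=J_{r_k},\quad T(k):=N_{r_k+1},\quad\zeta(k):=\zeta^{(r_k)}.$$

The terms $2^{-r}J_r$ with $r_k\le r<r_{k+1}$ add up to at most $4\cdot2^{-r_k}J(k)$. So we can choose $1\ge\theta(k)\downarrow0$ with

$$\sum_k\theta(k)^22^{-r_k}J(k)=\infty.$$

Since $\zeta(k)\le T(k)^2$ and $LL(T(k)^2)\asymp2^{r_k}$, this implies

$$\sum_kEG(\theta(k)\zeta(k))=\infty\qquad\text{for }G(t):=t^2/LLt.\tag{4.6}$$

Divide the positive integers into blocks $I_1:=[1,T(2)^2]$ and $I_k:=(T(k)^2,T(k+1)^2]$ for $k\ge2$. For $n\in I_k$, Lemma 4.2 gives

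$$\frac{E\|S_n(\zeta(h)u)\|}{n^{1/2}}\le
\begin{cases}
2/N(h),&h>k,\\
3A+2,&h=k,\ u\text{ is }(N(k),J(k))\text{-flat},\\
2A\,2^{-(j-h)/2},&h<j\le k,\ u\text{ is }(N(j),J(j))\text{-flat}.
\end{cases}\tag{4.7}$$

In the third case the hypothesis of 4.2(c) holds because $T(h)\le N(k)$, and so

$$N(j)T(h)N(h)^{J(h)}\le N(k)T(h)^2\le N(k)^3\le T(k)<n^{1/2}.$$

To prove (a), let $\xi_i$ be independent copies of $\xi:=\sum_h\theta(h)\zeta(h)$. By 4.1, choose an $(N(k),J(k))$-flat vector $u(k)$ for each $k$. Put $X_i:=\xi_iu_i$, where $u_i$ has the law of $u(k)$ for $i\in I_k$ and all the variables are independent.

Let $n\in I_k$. By Jensen's inequality, the sum of the $X_i$ with $i\in I_k$, $i\le n$ has expected norm at most $E\|S_n(\xi u(k))\|$. By (4.7) with $j=k$, this is at most $\eta_kn^{1/2}$, where

$$\eta_k:=2A\sum_{h<k}\theta(h)2^{-(k-h)/2}+(3A+2)\theta(k)+\sum_{h>k}\frac2{N(h)}\to0.$$

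Adding the earlier blocks gives

$$E\|S_n\|/n^{1/2}\le\eta_k+\sum_{h<k}\eta_hT(h+1)/T(k).$$

This tends to 0 because $T(h+1)\ge2T(h)$.

On the other hand, $E(\xi^2/LL\xi)=\infty$ by (4.3) and (4.6). So $\sum_n\Pr(\xi>Mb_n)=\infty$ for every $M$. By the Borel–Cantelli lemma, $\|X_n\|/b_n$ is a.s. unbounded, and hence so is $\|S_n\|/b_n$.

To prove (b), choose $u(h)$ to be $(N(j),J(j))$-flat for all $j\le2h$. Put $X:=\sum_h\theta(h)\zeta(h)u(h)$, with all factors independent. For $h<k$ use (4.7) with $j=\min(k,2h)$. The resulting bound is at most $2A(2^{-(k-h)/2}+2^{-h/2})$. Summing over $h>H$ gives

$$\Lambda\Big(\sum_{h>H}\theta(h)\zeta(h)u(h)\Big)\le C\theta(H)\to0.$$

So $X$ satisfies the CLT. But $E(\|X\|^2/LL\|X\|)=\infty$ by (4.3) and (4.6), and by 1.1 the Strassen law fails. □

Part (a) completes the proof of Theorem 2.2.

## 5. Proof that Orlicz spaces attain both bounds

Let $\varphi$ be admissible. From $\varphi(t^2)\le C\varphi(t)$ we get $\varphi(st)\le C\varphi(s)\varphi(t)$. Also $\varphi$ grows at most like a power of $\log t$, so $\varphi(t)\le Ct^{1/2}$ for $t\ge1$.

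Both $\Phi$ and $\Psi$ have the form $t^2\omega(t)$, where $\omega$ is nondecreasing and

$$\omega(\lambda t)\le C\varphi(\lambda)\omega(t)\qquad\text{for }\lambda\ge1.\tag{5.1}$$

For $x\ne0$, define $\|x\|$ by

$$\int(x/\|x\|)^2\,\omega(|x|/\|x\|)=1,$$

using Lebesgue measure for $L_\Phi$ and counting measure for $l_\Psi$. The convex function $\int_0^ts\omega(s)\,ds$ is comparable to $t^2\omega(t)$. So $\|\cdot\|$ is equivalent to a separable Banach lattice norm, and we may compute with it at the cost of constant factors. Khinchin's inequality, applied pointwise, and Jensen's inequality give

$$\Big\|\Big(\sum x_i^2\Big)^{1/2}\Big\|\le C\,E\Big\|\sum\varepsilon_ix_i\Big\|.\tag{5.2}$$

PROOF OF 2.3(a). Let $Q:=(\sum x_i^2)^{1/2}$ have $\|Q\|=1$, and let $a_i:=\|x_i\|\in(0,1]$. By (5.1),

$$1=\int(x_i/a_i)^2\omega(|x_i|/a_i)\le\frac C{\Psi(a_i)}\int x_i^2\,\omega(Q).$$

Multiplying by $\Psi(a_i)$ and summing gives $\sum\Psi(a_i)\le C$. Hence $\|a\|_{l_\Psi}\le C$. With (5.2), this proves $\|a\|_{l_\Psi}\le C\rho_B(a)$ in both spaces.

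For the reverse inequality suppose $\sum\Psi(a_i)=1$. In $l_\Psi$ take $x_i:=a_ie_i$, where $e_i$ are the unit vectors. In $L_\Phi$ let $x_i$ be the indicators of disjoint sets of measures $\Psi(a_i)=1/\Phi(1/a_i)$. In either case $\|x_i\|=a_i$ and $\|\sum\varepsilon_ix_i\|=1$.

It follows that $\kappa(N)\asymp\sup\{|a|_2^2:\sum_{i\le N}\Psi(a_i)=1\}$. Treating the $a_i<1/N$ separately shows that this supremum is at most $\varphi(N)+1$. For a lower bound take all $a_i$ equal to $t$, where $N\Psi(t)=1$. Then $|a|_2^2=\varphi(1/t)$. Also $N\le Ct^{-3}$, so $\varphi(N)\le C\varphi(1/t)$. □

PROOF OF 2.3(b). Necessity is contained in 2.1. For sufficiency, part (a) and (1.2) give $\varphi(t)\le C\,LLt$. By 1.1 and (iv), it is enough to prove $E(\|X\|^2/LL\|X\|)<\infty$ for symmetric $X$ satisfying (3.1). We use jointly measurable versions of the random functions.

The inclusion of $L_\Phi$ in $L^2[0,1]$ is continuous, and $\kappa\equiv1$ in $L^2$. So Lemma 3.2, applied in $L^2$, gives $E\int X^2<\infty$.

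Fix $r$, put $n:=N_{r+1}$, and let $\Omega_r:=\{N_r<\|X\|^2\le n\}$. On this event $\|X\|\ge1$, so

$$\|X\|^2=\int X^2\varphi(|X|/\|X\|)\le\varphi(n)\int X^2+\int\Phi(|X|)1_{\{|X|>n\}}.\tag{5.3}$$

To bound the last term, let $Y_i:=n^{-1/2}X_i1_{\{\|X_i\|^2\le n\}}$ and $Q:=(\sum_{i\le n}Y_i^2)^{1/2}$. By (5.2), symmetry and 3.2, $E\|Q\|^3\le C$. By (5.1), $\int\Phi(Q)\le C(1+\|Q\|^3)$.

If $\|X_1\|^2\le n$, then at points where $|X_1|>n$ we have $|X_1|\le Y_1^2$, and therefore $\Phi(|X_1|)\le Cn\Phi(|Y_1|)$. Since $\varphi$ is nondecreasing,

$$E\,1_{\Omega_r}\int\Phi(|X|)1_{\{|X|>n\}}\le C\,E\sum_{i\le n}\int\Phi(|Y_i|)\le C\,E\int\Phi(Q)\le C,$$

uniformly in $r$.

On $\Omega_r$ we have $LL\|X\|\asymp2^r$ and $\varphi(n)\le C2^r$. Divide (5.3) by $LL\|X\|$, integrate over $\Omega_r$ and sum over $r$. This gives

$$E\frac{\|X\|^2}{LL\|X\|}\le N_1+C\,E\int X^2+C\sum_r2^{-r}<\infty.\qquad\square$$

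PROOF OF 2.3(c). Sufficiency is contained in 2.2. For necessity we verify the extra hypothesis of 4.5(b). Let $u$ be uniformly distributed on $\{\pm e_j:j\le D^2\}$, and let $y:=\sum c_iu_i$. Then

$$E|y|_2^2=|c|_2^2,\qquad E|y|_4^4\le|c|_4^4+3|c|_2^4/D^2.$$

Since $\Psi(t)\le t^2$, we have $\|y\|\le|y|_2$, and (F1) follows.

Now let $2\le N\le D$ and $s:=|c|_2+N|c|_\infty$. Then $E|y|_4^4\le4s^4/N^2$. Considering $t\le N^{-1/2}$ and $t>N^{-1/2}$ separately, we see that

$$\Psi(t)\le t^2/\varphi(N^{1/2})+Nt^4.$$

Consequently

$$\|y\|\le2\big(\varphi(N^{1/2})^{-1/2}|y|_2+N^{1/4}|y|_4\big).$$

Since $\varphi(N)\le C\varphi(N^{1/2})$ and $\varphi(N)\le CN^{1/2}$, we obtain

$$[y]\le Cs\big(\varphi(N^{1/2})^{-1/2}+N^{-1/4}\big)\le Cs\,\varphi(N)^{-1/2}.$$

By part (a), this is (F2) with $K=\kappa(N)$ and a constant independent of $N$ and $D$. So by 4.5(b), $l_\Psi$ is not a log log space when (1.3) fails. □

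## REFERENCES

[1] DARLING, D. A. and ERDŐS, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23** 143–155.

[2] DUDLEY, R. M. and PHILIPP, W. (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. *Z. Wahrsch. Verw. Gebiete* **62** 509–552.

[3] EINMAHL, U. and LI, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360** 6677–6693.

[4] GOODMAN, V., KUELBS, J. and ZINN, J. (1981). Some results on the LIL in Banach space with applications to weighted empirical processes. *Ann. Probability* **9** 713–752.

[5] HEINKEL, B. (1979). Relation entre théorème central-limite et loi du logarithme itéré dans les espaces de Banach. *Z. Wahrsch. Verw. Gebiete* **49** 211–220.

[6] HOFFMANN-JØRGENSEN, J. and PISIER, G. (1976). The law of large numbers and the central limit theorem in Banach spaces. *Ann. Probability* **4** 587–599.

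[7] JAIN, N. C. (1976). An example concerning CLT and LIL in Banach space. *Ann. Probability* **4** 690–694.

[8] JAIN, N. C. (1977). Central limit theorem and related questions in Banach space. *Proc. Sympos. Pure Math.* **31** 55–65.

[9] KLEIN, T. and RIO, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probability* **33** 1060–1077.

[10] KUELBS, J. and DUDLEY, R. M. (1980). Log log laws for empirical measures. *Ann. Probability* **8** 405–418.

[11] LEDOUX, M. and TALAGRAND, M. (1988). Characterization of the law of the iterated logarithm in Banach spaces. *Ann. Probability* **16** 1242–1264.

[12] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[13] MAUREY, B. and PISIER, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* **58** 45–90.

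[14] PISIER, G. (1975). Le théorème de la limite centrale et la loi du logarithme itéré dans les espaces de Banach. *Séminaire Maurey–Schwartz* 1975–1976, exposés 3–4. École Polytechnique, Paris.

[15] PISIER, G. and ZINN, J. (1978). On the limit theorems for random variables with values in the spaces $L_p$ $(2\le p<\infty)$. *Z. Wahrsch. Verw. Gebiete* **41** 289–304.
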